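# Searching over Local Losses: The Query Complexity of AutoAI for Convex Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with $n$ machine learning (ML) components can be optimized by searching over the components' *local losses* instead of their $d\gg n$ parameters. This reparameterization, which underlies the A-BAD-BO algorithm for *automated AI* (AutoAI), preserves the optimal system loss. We ask whether it also preserves tractability: if the system loss is convex, how hard is the search over local losses? The objective of that search can be nonconvex and discontinuous. Nevertheless, for polynomial local losses of degree $p$, such as least squares, our deterministic algorithm FLOSS reaches accuracy $\epsilon$ with $C(n,p)\lceil\log_2(1/\epsilon)\rceil$ inexact queries. The bound is independent of $d$ and needs no smoothness, Lipschitz or conditioning assumption. We prove that $C(n,2)$ must be at least exponential in $n$, even for systems that $n$ direct evaluations would solve. We also prove that convex local losses do not suffice: hinge losses with two parameters each require $\Omega(\epsilon^{-(n-2)})$ queries.

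## 1. Introduction

When ML components feed into black boxes, training each of them to convergence need not produce the best system. Chen et al. (2024) therefore treat the training losses themselves as decision variables. Their algorithm, A-BAD-BO, proposes a target loss for every component, and an inner subroutine looks for the best system meeting these targets. The *outer problem* is to minimize
$$f(y)\triangleq\min\{L(\theta)\mid \ell(\theta)=y\},\qquad(1)$$
where $L$ is the system loss, $\theta\in\mathbb R^d$ collects the parameters, and $\ell(\theta)\in\mathbb R^n$ lists the local losses.

The appeal of (1) is that $f$ has only $n$ arguments. However, $f$ is generated by a $d$-dimensional system, whose complexity could reappear in the shape of $f$. The analysis of A-BAD-BO excludes this by assuming that $f$ has bounded norm in a reproducing kernel Hilbert space. Our work instead asks what $f$ *inherits from the system* in the basic case of a convex $L$.

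A *direct approach* ignores the local losses and minimizes $L$ with $\mathrm{poly}(d)\log(1/\epsilon)$ evaluations (Nemirovski & Yudin, 1983; Protasov, 1996). This retains the dependence on $d$ that (1) was meant to remove.

An *outer approach* needs structure in $f$. The closest result we know is that of Lee & Valiant (2016), who minimize *star-convex* functions with $\mathrm{poly}(n,\log(1/\epsilon))$ evaluations and no continuity assumption. Work on *hidden convexity* (Fatkhullin et al., 2024) analyzes gradient methods for functions that become convex after an invertible change of variables with Lipschitz inverse. Neither covers (1): the map $\ell$ is far from invertible, and $f$ need not be star-convex (Sec. 2.2).

Our approach is to measure the sublevel sets of $f$ with polynomials. A bounded number of points in one sublevel set determines a curved grid that meets the next one, however thin and bent it is. Our contributions are as follows:

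- We introduce **F**ekete search over local **LOSS**es (**FLOSS**, Sec. 3). For polynomial local losses, it solves the outer problem at a linear rate that is independent of $d$ (Theorem 4.1).
- We show that the reparameterization can make an easy problem exponentially hard in $n$, even with an exact inner solver (Theorem 4.2).
- We show that for hinge local losses, convexity of the system improves on grid search by at most a factor of order $\epsilon^{-2}$ (Theorem 4.3).

## 2. Preliminaries

### 2.1. Fekete volume and Lagrange coordinates

Fix integers $n\ge1$ and $p\ge2$, and set
$$D\triangleq np^{n-1},\quad M\triangleq\tbinom{D+n}{n},\quad m\triangleq pD,\quad R\triangleq6^{mM},\quad W\triangleq6mM,\quad h\triangleq e^{-3W^6}.$$
We will use that $W\ge24$, $n<M$, $\max\{m,M\}\le W/12$ and $2R^3\le e^W$.

Let $\phi(y)\in\mathbb R^M$ list the monomials of degree at most $D$ in $y\in\mathbb R^n$. For a tuple $Z=(z_1,\dots,z_M)$, let $A_Z$ be the matrix with columns $\phi(z_j)$, and let $V(Z)\triangleq|\det A_Z|$. The *Fekete volume* of a compact set $Y$ is $V(Y)\triangleq\max_{Z\in Y^M}V(Z)$, with $V(\varnothing)\triangleq0$. Maximizers are the classical *Fekete points* of $Y$.

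If $V(Z)>0$, the *Lagrange coordinates* of $y$ are $\lambda_Z(y)\triangleq A_Z^{-1}\phi(y)$. Cramer's rule gives
$$\|\lambda_Z(y)\|_\infty\le V(Y)/V(Z)\quad\text{whenever } Z\in Y^M,\ y\in Y.\qquad(2)$$
This is also the principle behind barycentric spanners (Awerbuch & Kleinberg, 2004).

### 2.2. Convex AutoAI problem setting

Component $i$ has parameters in a compact convex set $\Theta_i\subset\mathbb R^{d_i}$, and $\Theta\triangleq\prod_i\Theta_i$. Its local loss $l_i$ is continuous and nonconstant on $\Theta_i$. We rescale it affinely to have range $[0,1]$, so that $\ell(\Theta)=[0,1]^n$.

A system is *convex* if $L$ is continuous and convex on $\Theta$, normalized so that $\max L-L^*\le1$, where $L^*\triangleq\min L$. It has *degree $p$* if every $l_i$ is a polynomial of degree at most $p$, convex or not. Least-squares components have degree $2$.

An *outer query* at $y\in[0,1]^n$ with *inner error* $\eta$ returns a point $\hat\theta_y$ of $S_y\triangleq\{\theta\in\Theta\mid\ell(\theta)=y\}$, together with its value
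$$\tilde f(y)\triangleq L(\hat\theta_y)\le f(y)+\eta .$$
The answer is otherwise arbitrary. An algorithm has *accuracy $\epsilon$* if it outputs $\hat\theta\in\Theta$ with $L(\hat\theta)\le L^*+\epsilon$.

Two examples show what (1) can do to a convex system.

- Take $\Theta=[0,1]^2$, $l_i=\theta_i^2$ and $L=|\theta_1+\theta_2-1|$. The minimizers of $f$ form the curved arc $\sqrt{y_1}+\sqrt{y_2}=1$, so $f$ is neither quasiconvex nor star-convex.
- Take $\Theta=[-2,2]$, $l=(\theta^2-1)^2/9$ and $L=|\theta|/2$. Then $f(1/9)=0$, while $f(y)>1/\sqrt2$ for all $y>1/9$. Thus $f$ jumps at its minimizer.

## 3. Introducing FLOSS

In this section the system is convex and has degree $p$. FLOSS rests on two facts: sublevel sets cannot lose Fekete volume quickly, and a finite grid detects the volume that remains.

### 3.1. Sublevel sets of the outer objective

For a gap $g\ge0$, let $K_g\triangleq\{\theta\in\Theta\mid L(\theta)\le L^*+g\}$. This set is compact and convex, and its image is
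$$Y_g\triangleq\ell(K_g)=\{y\mid f(y)\le L^*+g\}.$$

**Lemma 3.1.** *For every $g\ge0$, $V(Y_{g/2})\ge V(Y_g)/R$.*

The proof (App. B.1) contracts $K_g$ towards a minimizer and applies Chebyshev's extremal inequality.

### 3.2. A grid for unknown sublevel sets

For a set $J$ of $n$ indices, let $\lambda_{Z,J}:\mathbb R^n\to\mathbb R^n$ consist of the corresponding Lagrange coordinates, and let $\nabla$ denote the Jacobian matrix. Define $G(Z)$ as the set of $y\in[0,1]^n$ such that $\|\lambda_Z(y)\|_\infty\le e^W$ and, for some $J$,
$$\lambda_{Z,J}(y)\in h\mathbb Z^n\quad\text{and}\quad\det\nabla\lambda_{Z,J}(y)\ne0 .$$
By Bézout's theorem, $n$ polynomial equations of degree at most $D$ in $n$ unknowns have at most $D^n$ nonsingular solutions. Hence, for every $Z$,
$$|G(Z)|\le C(n,p)\triangleq\tbinom Mn D^n(2e^W/h+1)^n=\exp\big(p^{O(n^2)}\big).\qquad(3)$$

**Theorem 3.2.** *Let $V(Z)>0$, and let $Y=\ell(K)$ for a compact convex set $K\subset\Theta$. Suppose that $\|\lambda_Z\|_\infty\le e^W$ on $Y$ and $V(Y)\ge e^{-W}V(Z)$. Then*
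$$V(Y\cap G(Z))\ge V(Y)/2 .$$

App. B.2 contains the proof. Its core is a dimension count: $M$ is so large that $M$ linearly independent polynomials of degree at most $m$ must vary in $n$ independent directions, regardless of their number of variables. A quantitative version shows that, close to each Fekete point, $Y$ covers a cube of fixed size in some $n$ Lagrange coordinates.

Approximate Fekete points are commonly extracted from meshes built for a *known* set (Bos et al., 2010). The grid in Theorem 3.2 serves all eligible sets simultaneously, and it is built without knowing $K$, $\ell$ or $d$.

### 3.3. Using FLOSS to solve the outer problem

**Algorithm 1 FLOSS**

1. **Input:** $n$, $p$ and the number of rounds $T\ge1$.
2. Let $Z_0$ be Fekete points of $[0,1]^n$.
3. **For** $t=0,\dots,T-1$:
   - Query every point of $G(Z_t)$, and write $F_t(u)\triangleq\{y\in G(Z_t)\mid\tilde f(y)\le u\}$.
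   - Let $u_{t+1}$ be the least observed value $u$ with $V(F_t(u))\ge V(Z_t)/(2R^2)$. If there is none, exit the loop.
   - Let $Z_{t+1}$ be Fekete points of $F_t(u_{t+1})$.
4. **Output** the returned parameters $\hat\theta$ with the smallest system loss.

Each round lowers the level as far as a fixed loss of Fekete volume allows. Errors do not accumulate over rounds, because Theorem 3.2 compares the new points with the *true* sublevel set.

### 3.4. Practical considerations

*Firstly*, FLOSS selects its queries by comparing observed values and never inspects the parameters. Our assumptions therefore only have to hold in some parameterization. For example, suppose that each component's vector of predictions on the local and system data ranges over a compact convex set. Squared error is quadratic in these predictions. If $L$ is convex in them, the theory applies with $p=2$, whatever the architecture.

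*Secondly*, the constant (3) is far too large for deployment. Our results concern the number of outer queries, and do not bound the cost of answering one.

## 4. Theoretical Analysis of FLOSS

Our main result shows that the number of parameters leaves no trace in the cost of the outer search.

**Theorem 4.1.** *For every convex system of degree $p$ with $n$ components, and every inner error $\eta\ge0$, FLOSS makes at most $C(n,p)\,T$ outer queries and returns $\hat\theta$ with*
$$L(\hat\theta)-L^*\le\max\{2^{-T},\,4\eta\}.$$

The proof is given in App. B.3. FLOSS does not need to know $\eta$. The order $\log(1/\epsilon)$ is optimal among deterministic algorithms. Indeed, for $l(\theta)=\theta^2$ on $[0,1]$, an outer query is just an evaluation of $L$, and minimizing a bounded convex function on an interval requires $\Omega(\log(1/\epsilon))$ evaluations (Nemirovski & Yudin, 1983).

For convex and star-convex objectives, the dependence on the dimension is polynomial. Here it cannot be.

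**Theorem 4.2.** *There is a family of convex systems with $n$ one-parameter least-squares components such that:*

- *$n$ direct evaluations of $L$ identify the system, and hence an exact minimizer;*
- *any randomized algorithm that has accuracy $1/300$ with probability at least $1/2$ on every member needs at least $e^{n/2048}/(10n)-1$ outer queries, even when $\eta=0$.*

The construction is in App. B.4. A local loss fixes the magnitude of a parameter and leaves its sign to the inner solver. At any fixed query, with overwhelming probability, the best signs point away from the optimum and reveal nothing about it. The locally trained system then appears optimal although it is not.

Finally, polynomial local losses cannot be replaced by convex ones in Theorem 4.1. Consider
$$l_i(a_i,b_i)=\max\{0,a_i,b_i\}\quad\text{on }\Theta_i=[-1,1]^2.\qquad(4)$$
This is the three-class hinge loss on one example, written in terms of its two margin violations.

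**Theorem 4.3.** *Let $n\ge3$ and let the local losses be (4). There is $c_n>0$ such that the following holds for all sufficiently small $\epsilon$. Any randomized algorithm that has accuracy $\epsilon$ with probability at least $1/2$ on all convex systems needs at least $c_n\epsilon^{-(n-2)}$ outer queries. This holds even when $\eta=0$ and $L$ is $1$-Lipschitz in the sup norm.*

We prove this in App. B.5. For comparison, a uniform grid of $O(\epsilon^{-n})$ queries handles (4) with *any* $1$-Lipschitz $L$. To see this, round $\ell(\theta^*)$ down to a grid point $y$, where $\theta^*$ is optimal, and truncate $a_i$ and $b_i$ at $y_i$. This gives a point of $S_y$ within one mesh width of $\theta^*$.

## 5. Extension to sampled inner solutions

Chen et al. (2024) answer an outer query with the best of $k$ independent training runs. They model each run's system loss as uniform, or truncated exponential, on $[f(y),f(y)+\alpha]$. FLOSS can use this subroutine unchanged.

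Let $T=\lceil\log_2(1/\epsilon)\rceil$, $Q=C(n,p)T$ and $k=\lceil(4\alpha/\epsilon)\ln(Q/\delta)\rceil$. Both laws have concave distribution functions on their support. So a query has inner error above $\epsilon/4$ with probability at most $e^{-k\epsilon/(4\alpha)}\le\delta/Q$. By a union bound and Theorem 4.1, FLOSS has accuracy $\epsilon$ with probability at least $1-\delta$. Under this sampling model, with $n,p$ fixed, it uses $kQ=\tilde O(1+\alpha/\epsilon)$ system evaluations.

## 6. Conclusion

For a convex system with a fixed number of polynomial local losses, the search over local losses admits a linear rate that is independent of the number of parameters. The reparameterization does carry an exponential price in the number of components, and hinge losses destroy the linear rate. One limitation of our results is the gap between the exponential lower bound and the doubly exponential constant (3). We also leave open the case of cross-entropy local losses.

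## References

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *Proc. STOC*, 2004.

Bos, L., De Marchi, S., Sommariva, A., and Vianello, M. Computing multivariate Fekete and Leja points by numerical linear algebra. *SIAM J. Numer. Anal.*, 48, 2010.

Chen, Z., Foo, C. S., and Low, B. K. H. Towards AutoAI: Optimizing a machine learning system with black-box and differentiable components. In *Proc. ICML*, 2024.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. *arXiv:2401.00108*, 2024.

Hart, S. and Nisan, N. Approximate revenue maximization with multiple items. In *Proc. EC*, 2012.

Klivans, A. and Spielman, D. Randomness efficient identity testing of multivariate polynomials. In *Proc. STOC*, 2001.

Lee, J. C. H. and Valiant, P. Optimizing star-convex functions. In *Proc. FOCS*, 2016.

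Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Protasov, V. Yu. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 59, 1996.

## A. Notations

| Notation | Definition |
|---|---|
| $S_y$ | Parameters whose local losses equal $y$ |
| $K_g$, $Y_g$ | Sublevel sets of $L$ and $f$ at level $L^*+g$ |
| $V$, $\lambda_Z$, $G(Z)$ | Fekete volume, Lagrange coordinates, query grid |
| $D$, $M$ | Degree bound and number of the monomials in $\phi$ |
| $m$ | Degree bound for $\phi\circ\ell$ |
| $R$, $W$, $h$ | Constants depending only on $n$ and $p$ (Sec. 2.1) |

## B. Proofs

### B.1. Proof of Lemma 3.1

Let $\theta^*$ minimize $L$. Choose $\theta_1,\dots,\theta_M\in K_g$ whose images are Fekete points of $Y_g$. The univariate polynomial
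$$P(s)\triangleq\det\big[\phi(\ell(\theta^*+s(\theta_j-\theta^*)))\big]_{j=1}^M$$
has degree at most $mM$, and $|P(1)|=V(Y_g)$. For $s\in[0,1/2]$, convexity places all $M$ points in $K_{g/2}$, so $|P(s)|\le V(Y_{g/2})$.

Chebyshev's extremal inequality states that a real polynomial of degree at most $k$ satisfies $|P(1)|\le T_k(3)\max_{[0,1/2]}|P|$, where $T_k$ is the Chebyshev polynomial. Since $T_k(3)\le(3+\sqrt8)^k\le6^k$, the lemma follows. □

### B.2. Proof of Theorem 3.2

We first prove a lemma about polynomial maps on a simplex. Let $N\triangleq M-1$ and $\Delta\triangleq\{x\in\mathbb R^N\mid x\ge0,\ \sum_ix_i\le1\}$.

**Lemma B.1.** *Let $\Phi:\mathbb R^N\to\mathbb R^M$ be a polynomial map of degree at most $m$ with $\|\Phi\|_\infty\le e^W$ on $\Delta$. Suppose that its values at the $M$ vertices of $\Delta$ have determinant at least $e^{-W}$ in absolute value. Then there are $x\in\Delta$ and a set $J$ of $n$ indices such that*
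$$\Phi_J(x)\in h\mathbb Z^n,\qquad\operatorname{rank}\nabla\Phi_J(x)=n,\qquad\|\Phi(x)-\Phi(0)\|_\infty\le e^{-W^2}.$$

*Proof.* **Step 1: coefficients.** Let $\mathcal A$ be the set of exponents $a\in\mathbb N^N$ of total degree at most $m$. Then $|\mathcal A|\le2^{m+N}\le e^W$. Write $\Phi(x)=\Gamma\,(x^a)_{a\in\mathcal A}$ for an $M\times|\mathcal A|$ matrix $\Gamma$.

Interpolate $\Phi$ on the product grid $\{j/(mN)\mid0\le j\le m\}^N\subset\Delta$. The absolute coefficients of each univariate Lagrange polynomial sum to at most $(2mN)^m$. So the absolute entries in each row of $\Gamma$ sum to at most
$$e^W\big((m+1)(2mN)^m\big)^N\le e^WW^{W/6}\le e^{W^2/2}.$$
Consequently, all first and second partial derivatives of $\Phi$ are bounded by $e^{W^2}$ on $[-1,1]^N$.

For an $M$-element set $\mathcal B\subset\mathcal A$, let $\Gamma_{\mathcal B}$ be the submatrix with columns $\mathcal B$, and let $\pi_{\mathcal B}\triangleq|\det\Gamma_{\mathcal B}|$. Monomials take values in $\{0,1\}$ at the vertices. The Cauchy–Binet formula therefore gives $e^{-W}\le|\mathcal A|^M\max_{\mathcal B}\pi_{\mathcal B}$, and so
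$$\max_{\mathcal B}\pi_{\mathcal B}\ge e^{-W^2}.\qquad(5)$$

**Step 2: isolating one minor.** We adapt the isolation argument of Mulmuley et al. (1987) and Klivans & Spielman (2001). For $\pi_{\mathcal B}>0$ and $w\in\mathbb R^N$, set
$$\psi_{\mathcal B}(w)\triangleq\ln\pi_{\mathcal B}-\sum_{a\in\mathcal B}\langle w,a\rangle,\qquad\psi\triangleq\max_{\mathcal B}\psi_{\mathcal B}.$$
On any axis-parallel line, $\psi$ is convex and piecewise affine with integer slopes in $[-mM,0]$. It thus has at most $mM$ breakpoints on that line.

Draw $w$ uniformly from $[W^4,2W^4]^N$. The probability that one of the $N$ axis-parallel lines through $w$ has a breakpoint within distance $W^2$ of $w$ is at most $2NmM/W^2<1$. Fix $w$ for which this does not happen, and fix $\mathcal B$ with $\psi_{\mathcal B}(w)=\psi(w)$.

On each axis-parallel segment of radius $W^2$ about $w$, the function $\psi-\psi_{\mathcal B}$ is affine, nonnegative and zero at the midpoint. Hence it vanishes on the segment. Let $\mathcal B'$ be obtained by exchanging one element of $\mathcal B$, with $\pi_{\mathcal B'}>0$. Along one of these segments, $\psi_{\mathcal B}-\psi_{\mathcal B'}$ is nonnegative and has a nonzero integer slope. Therefore
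$$\psi_{\mathcal B'}(w)\le\psi_{\mathcal B}(w)-W^2.\qquad(6)$$

Put $\rho_i\triangleq e^{-w_i}$ and $P\triangleq\Gamma_{\mathcal B}^{-1}\Phi$. The components of $P$ are indexed by $a\in\mathcal B$, and Cramer's rule with (6) gives
$$P_a(x)=x^a+\sum_{b\notin\mathcal B}c_{ab}x^b,\qquad|c_{ab}|\rho^b\le e^{-W^2}\rho^a.\qquad(7)$$
By (5) and the choice of $\mathcal B$, we have $\pi_{\mathcal B}\ge e^{\psi(w)}\ge e^{-W^2-W^5/3}$. The cofactors of $\Gamma_{\mathcal B}$ are at most $M!\,e^{MW^2}\le e^{W^3}$ in absolute value. So the entries of $\Gamma_{\mathcal B}^{-1}$ are bounded by $e^{W^5}$.

**Step 3: a large Jacobian minor.** We claim that $\mathcal B$ contains $n$ linearly independent vectors. Otherwise, projection onto some $n-1$ coordinates is injective on the span of $\mathcal B$. Counting the possible projections gives the contradiction
$$M\le\tbinom{pD+n-1}{n-1}\le p^{n-1}\tbinom{D+n-1}{n-1}<\tfrac{D+n}{n}\tbinom{D+n-1}{n-1}=M .$$
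So there are $\mathcal B_0\subset\mathcal B$ and a coordinate set $I$, both of size $n$, for which the integer matrix $(a_i)_{a\in\mathcal B_0,\,i\in I}$ has determinant at least $1$ in absolute value.

By (7), the number $\rho^{-a}\rho_i\,\partial_iP_a(\rho)$ differs from $a_i$ by at most $\xi\triangleq me^{W-W^2}\le1$. This perturbation changes the determinant by at most $n\cdot n!\,(m+1)^{n-1}\xi<1/2$. As $\rho_i\le1$,
$$\big|\det(\partial_iP_a(\rho))_{a\in\mathcal B_0,\,i\in I}\big|\ge\tfrac12\prod_{a\in\mathcal B_0}\rho^a\ge\tfrac12e^{-W^5/3}.$$
Apply Cauchy–Binet to $\nabla P=\Gamma_{\mathcal B}^{-1}\nabla\Phi$. For some set $J$ of $n$ indices, the matrix $H\triangleq(\partial_i\Phi_j(\rho))_{j\in J,\,i\in I}$ satisfies
$$|\det H|\ge\tfrac12e^{-W^5/3}\big(Me^{W^5}\big)^{-n}\ge e^{-W^6/2}.$$
In the operator norm induced by $\|\cdot\|_\infty$, it follows that $\|H^{-1}\|\le n!\,e^{nW^2+W^6/2}\le e^{W^6}$.

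**Step 4: reaching the lattice.** Let $r\triangleq e^{-2W^6}$. For $z\in[-r,r]^I$, padded with zeros, put $\Psi(z)\triangleq\Phi_J(\rho+z)$. The bound on second derivatives gives
$$\|H^{-1}(\nabla\Psi(z)-H)\|\le e^{W^6}n^2e^{W^2}r\le\tfrac12 .$$
In particular, $\nabla\Psi(z)$ is invertible throughout this cube.

Choose $\zeta\in h\mathbb Z^n$ with $\|\zeta-\Psi(0)\|_\infty\le h/2$. The map $z\mapsto z-H^{-1}(\Psi(z)-\zeta)$ is a $\frac12$-contraction, and it moves the origin by at most $e^{W^6}h/2=r/2$. It therefore maps the cube into itself and has a fixed point $z$, at which $\Psi(z)=\zeta$.

Set $x\triangleq\rho+z$. Since $r\le\min_i\rho_i$, all coordinates of $x$ lie in $[0,2e^{-W^4}]$. Thus $x\in\Delta$, and $\|\Phi(x)-\Phi(0)\|_\infty\le2Ne^{W^2-W^4}\le e^{-W^2}$. □

We can now prove Theorem 3.2. Choose $\theta_1,\dots,\theta_M\in K$ whose images $y_j\triangleq\ell(\theta_j)$ are Fekete points of $Y$. Then
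$$\big|\det[\lambda_Z(y_j)]_j\big|=V(Y)/V(Z)\ge e^{-W}.\qquad(8)$$
Fix $j$, index the coordinates of $\mathbb R^N$ by $i\ne j$, and define
$$\theta(x)\triangleq\theta_j+\sum_{i\ne j}x_i(\theta_i-\theta_j),\qquad\Phi(x)\triangleq\lambda_Z(\ell(\theta(x))).$$
By convexity, $\theta(\Delta)\subset K$. So $\Phi$ meets the hypotheses of Lemma B.1. Take $x$ and $J$ from that lemma, and let $y_j'\triangleq\ell(\theta(x))\in Y$.

By the chain rule, $\nabla\Phi_J(x)$ can have rank $n$ only if $\nabla\lambda_{Z,J}(y_j')$ is invertible. Hence $y_j'\in G(Z)$. Moreover, $\|\lambda_Z(y_j')-\lambda_Z(y_j)\|_\infty\le e^{-W^2}$.

Replacing every $y_j$ by $y_j'$ changes the determinant in (8) by at most
$$M\cdot M!\,e^{W(M-1)}e^{-W^2}\le e^{-W}/2 .$$
Therefore $V(y_1',\dots,y_M')\ge V(Y)/2$. □

### B.3. Proof of Theorem 4.1

The query count follows from (3). By (2) and Theorem 3.2 with $K=\Theta$, the grid $G(Z_0)$ is nonempty, so the output is defined. Let $\epsilon\triangleq\max\{2^{-T},4\eta\}$. We may assume that $\epsilon<1$.

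Set $g_0\triangleq1$ and $g_t\triangleq u_t-L^*$ for $t\ge1$. We show that, until some $g_t$ is at most $\epsilon$,
$$g_t\le2^{-t},\qquad Z_t\in Y_{g_t}^M,\qquad V(Z_t)\ge V(Y_{g_t})/(2R)>0.\qquad(9)$$
This holds for $t=0$ because $Y_1=[0,1]^n$.

Suppose that (9) holds at $t$ and that $g_t>\epsilon$. By (2), $\|\lambda_{Z_t}\|_\infty\le2R\le e^W$ on $Y_{g_t}$. Also, $Y_g\cap G(Z_t)\subset F_t(L^*+g+\eta)$ for every $g\ge0$. Since $2R^3\le e^W$, Theorem 3.2 gives, for all $g\in[0,g_t]$,
$$V(Y_g)\ge\frac{V(Z_t)}{2R^3}\quad\Longrightarrow\quad V\big(F_t(L^*+g+\eta)\big)\ge\frac{V(Y_g)}2.\qquad(10)$$

*The gap halves.* Two applications of Lemma 3.1 give $V(Y_{g_t/4})\ge V(Y_{g_t})/R^2\ge V(Z_t)/R^2$. By (10), the level $L^*+g_t/4+\eta$ meets the threshold in Algorithm 1. Hence $u_{t+1}$ exists, and
$$g_{t+1}\le g_t/4+\eta\le g_t/2 .$$

*The invariant is restored.* Suppose that $g_{t+1}>\epsilon$. Since $f\le\tilde f$, the points of $Z_{t+1}$ lie in $Y_{g_{t+1}}$. For $g\triangleq g_{t+1}/2$, Lemma 3.1 gives
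$$V(Y_g)\ge\frac{V(Y_{g_{t+1}})}{R}\ge\frac{V(Z_{t+1})}{R}\ge\frac{V(Z_t)}{2R^3}.$$
As $g+\eta\le g_{t+1}$, implication (10) yields
$$V(Z_{t+1})=V(F_t(u_{t+1}))\ge V(Y_g)/2\ge V(Y_{g_{t+1}})/(2R).$$
This proves (9) at $t+1$.

It follows that $g_t\le\epsilon$ for some $1\le t\le T$. Since $u_t$ is an observed value, $L(\hat\theta)\le u_t\le L^*+\epsilon$. □

### B.4. Proof of Theorem 4.2

Let $\Theta_i=[-8,8]$ and $l_i(\theta_i)=\theta_i^2/64$. For $v\in\{1,2,4,8\}^n$, define
$$L_v(\theta)\triangleq\frac94\max\Big\{0,\max_i\frac{\theta_i}{v_i}\Big\}-\frac1n\sum_i\theta_i .$$
This function is convex with values in $[-8,26]$, and the system loss is $L_v/34$. The value of $L_v$ at the $i$th unit vector is $9/(4v_i)-1/n$, which proves the first claim.

Draw the $v_i$ independently, taking the values $1,2,4,8$ with probabilities $\frac12,\frac14,\frac18,\frac18$. This is a truncated *equal-revenue* distribution from auction theory (e.g., Hart & Nisan, 2012). It satisfies
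$$\mathbb Ev_i=5/2,\qquad s\,\mathbb P(v_i\ge s)\le1\quad\text{for all }s\ge0 .$$
Let $\beta\triangleq e^{-n/2048}$. By Hoeffding's inequality, except with probability $\beta$,
$$\min L_v\le L_v(v)=\frac94-\frac1n\sum_iv_i\le-\frac18.\qquad(11)$$

Fix a query $y$ and put $r_i\triangleq8\sqrt{y_i}$, so that $S_y=\{\theta\mid|\theta_i|=r_i\text{ for all }i\}$. Take $\theta\in S_y$ with $\theta\ne-r$, and let $t\triangleq\max_i\theta_i/v_i>0$. Then $t$ belongs to the set $\{r_j/s\mid r_j>0,\ s\in\{1,2,4,8\}\}$, which has at most $4n$ elements and does not depend on $v$. Every positive coordinate of $\theta$ satisfies $r_i/t\le v_i$. Hence
$$L_v(\theta)-L_v(-r)=\frac94t-\frac2n\sum_{i:\,\theta_i>0}r_i\ \ge\ 2t\Big(\frac98-\frac1n\sum_i\frac{r_i}t\,\mathbb 1\Big\{v_i\ge\frac{r_i}t\Big\}\Big).$$
For each fixed $t$, the summands on the right are independent, lie in $[0,8]$ and have mean at most $1$. Their average reaches $9/8$ with probability at most $\beta$. So, except with probability $4n\beta$, the unique inner minimizer is $-r$. Its value $\frac1n\sum_ir_i$ is nonnegative and independent of $v$. Call this answer the *default*.

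Fix the random seed of an algorithm making at most $Q$ queries, and run it on default answers. This determines its queries and its output $\hat\theta$ independently of $v$. Treat $\ell(\hat\theta)$ as one more query. Except with probability $(4n(Q+1)+1)\beta$, all these defaults are correct and (11) holds.

On that event, the actual run coincides with the default run and $L_v(\hat\theta)\ge0$. The normalized error is then at least $1/272>1/300$. Averaging over the seed, success probability $1/2$ requires $5n(Q+1)\beta\ge1/2$. □

### B.5. Proof of Theorem 4.3

Let $\gamma\triangleq33\epsilon$, with $\epsilon$ small enough that $16\sqrt n\,\gamma<1$. In particular, $\gamma<1/10$. For $w\perp\mathbf 1$ with $\|w\|_2=1/8$, define
$$q\triangleq\max\Big\{\max_i(a_i+t-\sigma),\ \|b+\sigma\mathbf 1-t(\mathbf 1+w)\|_\infty\Big\},$$
$$L_w(a,b)\triangleq\min_{\sigma,t\in[0,1]}\big\{\gamma(\sigma-t/8)+q\big\}.$$
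As a partial minimum of a jointly convex function, $L_w$ is convex. It is also $1$-Lipschitz in the sup norm, so $L_w/2$ is a valid system loss. Taking $a=-\mathbf 1/2$, $b=(\mathbf 1+w)/2$, $\sigma=0$ and $t=1/2$ shows that $\min L_w\le-\gamma/16$.

Fix a query $y$ and let $s\triangleq\|y\|_\infty$. The *default* point $(y,-s\mathbf 1)$ belongs to $S_y$. Taking $\sigma=s$ and $t=0$ shows that its value is at most $\gamma s$. Say that $y$ *reveals* $w$ if $\min_{S_y}L_w<\gamma s$. If $y$ does not reveal $w$, the default is an exact inner minimizer with value $\gamma s\ge0$, and we let the query return it.

Suppose that $y$ reveals $w$. Then some $(a,b)\in S_y$ and $\sigma,t\in[0,1]$ satisfy
$$\sigma+q/\gamma<s+t/8.\qquad(12)$$
If $s=a_i$ for some $i$, then $s+t\le\sigma+q$. If $s=0$, the same inequality follows from any coordinate with $w_i\ge0$, because $b_i\le0$. Both cases contradict (12).

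Hence $s=b_i\le9t/8-\sigma+q$ for some $i$. Substituting into (12) gives $2\sigma+(1/\gamma-1)q<5t/4$. Therefore
$$t>0,\qquad\sigma<5t/8,\qquad q\le2\gamma t\le t/5 .$$
For every $j$ we now have $a_j\le\sigma-t+q<0$ and $b_j\ge7t/8-\sigma-q>0$. Thus $y=b$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The definition of $q$ gives $\|\Pi y-tw\|_2\le\sqrt n\,q$, so $\|8\Pi y/t-8w\|_2\le16\sqrt n\,\gamma<1$. It follows that $\Pi y\ne0$ and
$$\Big\|\frac{\Pi y}{\|\Pi y\|_2}-8w\Big\|_2\le32\sqrt n\,\gamma.\qquad(13)$$

The unit sphere of $\mathbf 1^\perp$ has dimension $n-2$. It contains a set $\mathcal U$ of $\Omega(\gamma^{-(n-2)})$ points with pairwise distances greater than $64\sqrt n\,\gamma$. Draw $8w$ uniformly from $\mathcal U$. By (13), each $y$ reveals at most one candidate.

As in App. B.4, fix the seed of an algorithm making at most $Q$ queries, run it on default answers, and count its output as one more query. Except with probability $(Q+1)/|\mathcal U|$, none of these queries reveals $w$. The output then has $L_w\ge0$, so its normalized error is at least $\gamma/32>\epsilon$. Success probability $1/2$ therefore requires $Q+1\ge|\mathcal U|/2$. □
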